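# Byzantine-Resilient Federated Spiked PCA with Many Weak Nodes: Few-Round Protocols Need $n^{3/2-o(1)}$ Bits, and This Is Tight for Causal Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the communication needed to estimate the principal direction of an $n$-dimensional Gaussian distribution with covariance $I+\Delta u^*u^{*\top}$, when a constant fraction of the $L$ nodes is Byzantine. The Subspace Median algorithm of Singh and Vaswani sends one vector per node. It needs order $n/\Delta^2$ samples at each node, which is enough for that node to solve the problem alone. We show that relaxing this requirement is expensive.

Suppose that $L=n^{o(1)}$, that the number of rounds is polylogarithmic, and that each node has at least $n$ samples but falls short of $n/\Delta^2$ by at least a suitable polylogarithmic factor. Then every protocol that sends $n^{3/2-\Omega(1)}$ bits per node can be forced to do essentially no better than a random guess. Messages may be arbitrary functions of the data, and data may be reused across rounds.

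The exponent $3/2$ is exact if, in addition, $L$ exceeds every fixed power of the shortfall factor and the attackers cannot read samples that have not yet been used. In that setting we give an algorithm that sends $n^{3/2+o(1)}$ bits per node and is nearly as accurate as PCA on the pooled data. Its running time at the center is exponential in $L$.

## I. INTRODUCTION

In federated learning, many nodes cooperate through a central server, the "center", to solve a problem for which none of them may have enough data. For principal components analysis (PCA) this works well when there are no attacks. The federated power method pools the information of all the nodes, and each node uploads only one vector per round.

Byzantine nodes can collude and send arbitrary messages. Singh and Vaswani [1], [2] observed that the natural median-based power method handles them poorly, because the signal in its early iterations is very weak. Their Subspace Median algorithm avoids those iterations: each node solves the problem locally, and the center aggregates the solutions. This is resilient and communication-efficient, but it gives up the benefit of pooling.

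This work asks whether a better protocol could keep all three properties. For few-round protocols, a moderate number of nodes and a small eigengap, we show that none can. We also find the price of pooling when the nodes are numerous and the attackers cannot read ahead in the data.

### A. Existing Work

*1) Byzantine-resilient subspace estimation.* For a rank-one spike with gap $\Delta\le1$, Subspace Median reaches constant accuracy with order $n/\Delta^2$ samples per node [1], [2]. Its median-of-means version pools groups of nodes, but the groups have constant size when a constant fraction of the nodes is Byzantine. Charisopoulos and Damle [3] assume that each good node's matrix is within $\Delta/8$ of the truth, which also takes order $n/\Delta^2$ samples per node. Resilient gradient methods are studied in [4], [5]. The lower bound in [5] is statistical and does not involve communication.

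*2) Federated PCA without attacks.* With far fewer than $n/\Delta^2$ samples, the top sample eigenvector is uninformative [6]. Iterative methods get around this by multiplying with the pooled sample covariance [7], [8].

*3) Lower bounds.* Attack-free lower bounds are known for matrix-vector queries [9], and for the communication in mean estimation and tensor PCA [10], [11]. For learning and testing discrete distributions, manipulation is known to be more harmful when messages are private or short [12], [13]. We are not aware of a published lower bound for resilient spiked PCA that exceeds $n$ bits per node by a polynomial factor.

### B. Our Contributions

Our first contribution is a lower bound for arbitrary $R$-round protocols with $LR\le n^\varepsilon$ (Theorem 3.2). Suppose that each node has at least $n$ samples, but falls short of $n/\Delta^2$ by a factor of order $R^2\log^3n$. Then resilience to a constant fraction of Byzantine nodes requires messages of more than $n^{3/2-5\varepsilon}$ bits. For small $\Delta$ and polylogarithmic $R$, the per-node sample size of Subspace Median is therefore optimal, up to a polylogarithmic factor, among all protocols with shorter messages.

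Our second contribution is an algorithm, Span-and-Select, that uses $O(\log n)$ rounds and messages of $n^{3/2+5\varepsilon}$ bits (Theorem 3.3). It needs $L$ to be at least a large power of both the shortfall factor and $\log n$. It also needs the attack to be *causal*, meaning independent of the samples not yet used. The attack in our lower bound is causal too, so the exponent in this setting is exactly $3/2$ (Corollary 3.4).

### C. Novelty of our algorithmic and proof techniques

The usual lower bound argument makes the messages under two fixed parameters indistinguishable. That fails here, since two candidate directions can be compared with a few scalars. Our attack instead lets the center learn almost $\sqrt n$ bits about the spike, while keeping the second moment of its posterior bounded. The center then has no direction whose correlation with the spike it can amplify. To allow data reuse, we simulate a node with fixed data by one that receives fresh data in every round.

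Matching low-order moments with outliers is familiar from statistical query lower bounds [14]. Discarding points of high posterior density is an idea from Raz's time-space lower bounds [15]. The first bound in Lemma 4.1 is the standard level-$d$ argument from hypercontractivity.

The algorithm keeps the span of all the replies, which an attacker can only enlarge. It does so until some vector in the span has squared correlation about $n^{-1/2}$ with the spike. At that point a single node can recognize the vector, although it could not have found it.

### D. Organization

Sec. II defines the problem. Sec. III states the results. Secs. IV and V prove the lower bound, and Sec. VI analyzes the algorithm. Sec. VII concludes.

## II. PROBLEM SET-UP, NOTATION, AND PRELIMINARIES

### A. Problem setup

**Assumption 1** (Data). Each node $\ell\in[L]$ holds $\tilde q\ge n$ samples. All $q=L\tilde q$ samples are i.i.d. $\mathcal N(0,I+\Delta u^*u^{*\top})$, where $u^*\in\mathbb R^n$ is an unknown unit vector and $0<\Delta\le1$.

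The local signal-to-noise ratio is
$$\lambda:=\Delta\sqrt{\tilde q/n}.$$
The nodes are *weak* if $\lambda\ll1$, and $\lambda^{-2}$ is then the shortfall factor. Since $\tilde q\ge n$, weak nodes imply a small gap, $\Delta\le\lambda$.

**Assumption 2** (Byzantine nodes). At most $\tau L$ nodes are Byzantine, with $0<\tau\le0.4$. This set is fixed before the data is drawn. Its complement is $\mathcal J_{good}$.

**Definition 1.** An *$(R,B)$-protocol* has $R$ rounds. In each round every node sends a $B$-bit message. A good node's message may depend on its data, on private and public coins, and on all the messages of earlier rounds. Broadcasts by the center are free. The center outputs a unit vector $u_{out}$.

**Definition 2.** An *attack* is any rule for the messages of the Byzantine nodes. It may depend on $u^*$, on the protocol, and on all messages and coins so far. An *omniscient* attack may also depend on all the data, as in [1]. A *causal* attack may depend, in round $j$, only on those samples of the good nodes that they have used in rounds $1,\dots,j$.

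When the data arrives in batches over time, every attack is causal.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For unit vectors, $SD(u,u^*)=(1-\langle u,u^*\rangle^2)^{1/2}$. The letters $G,G',G_t$ denote independent $n\times n$ matrices with i.i.d. $\mathcal N(0,1)$ entries, and $P_0$ is their law.

Let $\gamma$ be the uniform distribution on the sphere of radius $\sqrt n$. For a distribution $\nu$ on this sphere, set $M(\nu)=\mathbb E_\nu[vv^\top]$. The *capacity* of a channel is the largest mutual information, in nats, between its input and output.

Throughout, $\varepsilon\in(0,0.1)$ is fixed and $n$ is large enough in terms of $\varepsilon$. The constants $c,C$ may change from use to use and may depend on $\varepsilon$.

### C. Known results

**Claim 2.1** (from [16, Theorem 1.3]). Let $f$ be a polynomial of degree $d$, let $g$ be a standard Gaussian vector, and let $p\ge2$. Then
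$$\|f(g)-\mathbb Ef(g)\|_{L^p}\le C_d\Big(p^{d/2}\|D^df\|_{\rm inj}+p^{(d-1)/2}\|D^df\|_F+\sum_{1\le j<d}p^{j/2}\|\mathbb ED^jf(g)\|_F\Big).$$
Here $\|\cdot\|_{\rm inj}$ is the largest inner product with a tensor product of unit vectors.

**Claim 2.2** (Iterated noncommutative Khintchine inequality; [17, Sec. 9.8], see also [18]). Let $\mathcal A$ be a matrix-valued $j$-linear form, let $p\ge2$, and let $S_p$ be the Schatten norm. Then
$$\big(\mathbb E\|\mathcal A(G_1,\dots,G_j)\|_{S_p}^p\big)^{1/p}\le(C\sqrt p)^j\max_{\mathcal I\subseteq[j]}\|\mathcal A_{\mathcal I}\|_{S_p}.$$
The flattening $\mathcal A_{\mathcal I}$ groups the arguments in $\mathcal I$ with the row index, and the others with the column index.

**Claim 2.3** (Matrix Freedman inequality [19]). Consider a martingale of symmetric $n\times n$ matrices that starts at $0$. Suppose that its increments have norm at most $b$, and that its predictable quadratic variation is at most $\sigma^2I$. The probability that its largest eigenvalue ever reaches $x$ is at most $n\exp\big(-\frac{x^2/2}{\sigma^2+bx/3}\big)$.

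We also use Bernstein's inequality and the following standard facts [20], [21].

- An $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+t$ with probability at least $1-e^{-t^2/2}$.
- Hypercontractivity: $\|f\|_{L^p}\le(p-1)^{d/2}\|f\|_{L^2}$ in the $d$-th Wiener chaos, for $p\ge2$.
- Talagrand's inequality: $W_2^2(P,P_0)\le2\,\mathrm{KL}(P\|P_0)$.
- Bakry–Émery: curvature at least $1/2$ implies $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$.

## III. RESILIENT FEDERATED PCA WITH WEAK NODES

### A. Lower bound

The key lemma concerns a simpler experiment. For a small enough constant $c$, set
$$s=c(\log n)^{-3/2},\qquad \Theta_v=s\,vv^\top/\sqrt n .$$
Call a channel $X\mapsto W$ *isotropic* if $\mathbb E[vv^\top\mid W]=I$ when $v\sim\gamma$ and $X=\Theta_v+G$.

**Lemma 3.1** (Isotropic messages cannot be amplified). Let $v\sim\gamma$, and let $X_t=\Theta_v+G_t$ for $t\le N\le2n^\varepsilon$. Let $W_t$ be obtained from $X_t$ through a channel that is chosen as a function of $W_1,\dots,W_{t-1}$. Suppose that each channel is isotropic and has capacity at most $n^{3/2-3\varepsilon}$. Then any unit vector $u$ computed from $W_1,\dots,W_N$ satisfies
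$$\Pr(\langle u,v\rangle^2>x)\le3/x+o(1)\qquad\text{for all }x>0.$$

The Byzantine nodes can turn any protocol into such an experiment. This gives our main result.

**Theorem 3.2** (Lower bound). Let Assumptions 1 and 2 hold, and suppose that
$$LR\le n^\varepsilon,\qquad B\le n^{3/2-5\varepsilon},\qquad \lambda\le\frac{c\,\tau}{R\,(\log n)^{3/2}}.$$
For every $(R,B)$-protocol there are a vector $u^*$, a Byzantine set and an attack such that
$$\Pr\big(\langle u_{out},u^*\rangle^2\le100/n\big)\ge0.9 .$$
The attack uses no data of the good nodes. The bound therefore holds in both the causal and the omniscient model.

### B. Proposed solution: Span-and-Select

Each node splits its samples into $R_0=\lceil4\log_2n\rceil$ batches of size $m=\lfloor\tilde q/R_0\rfloor$. Every round is one call of the following operation.

> **Query$(Q)$.** The center broadcasts a matrix $Q$ with orthonormal columns. Node $\ell$ computes the sample covariance $\Phi_\ell$ of its next unused batch. It sends $Y_\ell=\sqrt m(\Phi_\ell-I)Q$, with entries clipped to $[-n^2,n^2]$ and rounded to multiples of $n^{-2}$.

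Let $T_0$ be the least integer with $L^{(1-\varepsilon)T_0}\ge n^{1/2+2\varepsilon}$.

**Algorithm 1** Span-and-Select

1. **Central Server:** draw a uniformly random unit vector $x$.
2. **For** stage $0,1,\dots,\lceil\log_2n\rceil$, with $T=T_0$ in stage $0$ and $T=1$ afterwards:
   - Set $Q\leftarrow x$, and set $x_{\mathcal S}\leftarrow x$ for every nonempty $\mathcal S\subseteq[L]$.
   - *Span.* Repeat $T$ times:
     - Run Query$(Q)$.
     - Replace each $x_{\mathcal S}$ by the normalization of $\sum_{\ell\in\mathcal S}Y_\ell Q^\top x_{\mathcal S}$. Discard $\mathcal S$ if this sum is zero.
     - Replace $Q$ by an orthonormal basis for the column span of $[Y_1,\dots,Y_L]$.
   - *Select.* Run Query$(Q)$. Set $x$ to the candidate $x_{\mathcal S}$ that maximizes $\operatorname{median}_{\ell\in[L]}\,x_{\mathcal S}^\top Y_\ell Q^\top x_{\mathcal S}$.
3. **Output** $u_{out}=x$.

**Theorem 3.3** (Span-and-Select guarantee). Let Assumptions 1 and 2 hold, and suppose that
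$$\lambda\le1,\qquad(\lambda^{-2}\log^2n)^{1/\varepsilon}\le L\le n^\varepsilon .$$
Algorithm 1 is an $(R_0,B)$-protocol with $B\le n^{3/2+5\varepsilon}$. Under any causal attack, with probability at least $0.9$,
$$SD(u_{out},u^*)\le C\sqrt{\frac{n\log n}{\Delta^2q}}.$$
The computational cost at the center is $2^L\,\mathrm{poly}(n)$.

This error is within a factor of order $\sqrt{\log n}$ of that of PCA on all $q$ samples.

### C. The communication exponent

**Corollary 3.4.** Fix $\tau\in(0,0.4]$ and $k\ge2$. Let Assumptions 1 and 2 hold, and let $n\to\infty$ with
$$\lambda\le(\log n)^{-k-2},\qquad L=n^{o(1)},\qquad \frac{\log L}{\log(1/\lambda)}\to\infty .$$
Consider protocols with at most $\log^kn$ rounds that achieve $SD\le1/2$ with probability at least $1/2$, for every $u^*$ and every causal attack. The least possible message length is
$$B=n^{3/2+o(1)}.$$

*Proof.* For each fixed $\varepsilon$, both theorems apply for large $n$, and the error in Theorem 3.3 tends to zero. ∎

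One example is $k=2$, $\tilde q=n$, $\Delta=\log^{-4}n$ and $L=\lceil e^{\sqrt{\log n}}\rceil$. Table I compares the regimes.

**Table I.** Message length. The "weak" rows use the parameters of Corollary 3.4.

| Nodes | Attack | Method | Message length |
|---|---|---|---|
| $\lambda\ge C$ | omniscient | Subspace Median [1] | $n$ numbers |
| weak | none | power method (Remark 6.1) | $O(n\log n)$ bits |
| weak | causal or omniscient | any, in $\log^kn$ rounds | at least $n^{3/2-o(1)}$ bits |
| weak | causal | Span-and-Select | $n^{3/2+o(1)}$ bits |

## IV. PROOF OF LEMMA 3.1

Set
$$\delta=n^{-\varepsilon},\qquad h=\delta\sqrt n .$$
The capacity bound then reads $n\delta^2h$. Call $\nu$ *admissible* if $d\nu/d\gamma\le e^h$ and $M(\nu)\preceq3I$. We bound the effect of one message on an admissible prior, and then iterate. The constants $C$ in this section do not depend on the constant in $s$, which is fixed at the end.

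### A. Spherical harmonics under an admissible distribution

Let $\mathcal H_d$ be the space of homogeneous harmonic polynomials of degree $d$, and let $\Pi_d$ be the projection onto it in $L^2(\gamma)$. We identify a measure with its density with respect to $\gamma$. For an admissible $\nu$, define
$$\kappa_d=\sup\{\mathbb E_\nu f^2:\ f\in\mathcal H_d,\ \mathbb E_\gamma f^2=1\}.$$

**Lemma 4.1.** For all $d\ge1$, $\kappa_d\le e^d(1+2h/d)^d$. For each fixed $d\ge1$, $\kappa_d\le C_dh^{d-1}$.

*Proof.* For any function $f$ and any $p\ge2$,
$$\mathbb E_\nu f^2\le(\mathbb E_\nu|f|^p)^{2/p}\le e^{2h/p}\|f\|_{L^p(\gamma)}^2.\tag{1}$$
Let $f\in\mathcal H_d$ have unit norm. It lies in the $d$-th Wiener chaos, so hypercontractivity and polar coordinates give $\|f\|_{L^p(\gamma)}\le(p-1)^{d/2}$. Taking $p=2+2h/d$ in (1) proves the first bound.

For the second bound, write $f(v)=\langle\mathcal A,v^{\otimes d}\rangle$, where $\mathcal A$ is symmetric and traceless and $\|\mathcal A\|_F\le C_d$. Let $A$ be its $n\times n^{d-1}$ flattening. Let $P$ project onto the top $\lceil h\rceil$ left singular vectors of $A$, so that $\|(I-P)A\|\le C_d/\sqrt h$. Split $f=f_1+f_2$ with $f_1(v)=f(Pv)$.

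We have $f_1(v)^2\le\|Pv\|^{2(d-1)}\|A^\top Pv\|^2$ and $\mathbb E_\nu\|A^\top Pv\|^2\le3\|\mathcal A\|_F^2$. The event $\|Pv\|^2>Ch$ has $\gamma$-probability at most $e^{-2h}$, and hence $\nu$-probability at most $e^{-h}$. Therefore
$$\mathbb E_\nu f_1^2\le C_d(h^{d-1}+n^de^{-h})\le C_dh^{d-1}.$$

The polynomial $f_2$ has tensor $\mathcal B=\mathcal A-P^{\otimes d}\mathcal A$. Inserting $P$ one index at a time gives $\|\mathcal B\|_{\rm inj}\le d\|(I-P)A\|\le C_d/\sqrt h$. For $i\ge1$, the $i$-fold trace of $\mathcal B$ is minus that of $P^{\otimes d}\mathcal A$, so its Frobenius norm is at most $C_dh^{i/2}$. The tensor $\mathbb ED^{d-2i}f_2(g)$ is a constant multiple of this trace, and the expected derivatives of the other parity vanish. Claim 2.1 with $p=h$ now gives
$$\|f_2(g)\|_{L^h}\le C_d\Big(h^{(d-1)/2}+\sum_{1\le i\le d/2}h^{(d-2i)/2}h^{i/2}\Big)\le C_dh^{(d-1)/2}.$$
By homogeneity, $\|f_2\|_{L^h(\gamma)}\le\|f_2(g)\|_{L^h}$. Applying (1) with $p=h$ completes the proof. ∎

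Let $\omega=\langle v,v'\rangle/\sqrt n$. For $j\in\{0,1,2\}$, the kernel $K_j=\omega^je^{s^2\omega^2}$ is positive semidefinite and rotation invariant. It acts on $\mathcal H_d$ as a scalar $\mu_{j,d}\ge0$, which vanishes unless $d\equiv j\pmod2$. For $\phi\in L^2(\nu)$,
$$\iint\phi(v)\phi(v')K_j\,d\nu\,d\nu=\sum_d\mu_{j,d}\|\Pi_d(\phi\nu)\|^2,\qquad\|\Pi_d(\phi\nu)\|^2\le\kappa_d\,\mathbb E_\nu\phi^2.\tag{2}$$
The inequality is Cauchy–Schwarz.

**Lemma 4.2.** There is an absolute constant $s_0>0$ such that, for any value of $s$ in $[0,s_0]$,
$$\sum_{d\ge i}\mu_{j,d}\,\kappa_d\le C\delta^i/h\qquad(0\le j\le2,\ 1\le i\le4).$$

*Proof.* By the Funk–Hecke formula, $\mu_{j,d}=\mathbb E_{\gamma\otimes\gamma}[K_jP_d]$. Here $P_d$ is the normalized Gegenbauer polynomial, and $\mathbb EP_d^2=1/\dim\mathcal H_d\le\min(1,d/n)^d$.

The Taylor terms of $K_j$ of degree below $d$ are orthogonal to $P_d$. Since $\mathbb E\omega^{2l}\le(2l)^l$, the term $s^{2l}\omega^{2l+j}/l!$ has $L^2$ norm at most $C(Cs^2)^l$, with absolute constants. For small $s_0$, Cauchy–Schwarz therefore gives
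$$\mu_{j,d}\le C\,100^{-d}\min(1,d/n)^{d/2}.$$
We combine this with Lemma 4.1 in three ranges.

- For $d\le4+1/\varepsilon$, the second bound gives $\mu_{j,d}\kappa_d\le C\delta^d/h$.
- For $4+1/\varepsilon<d\le h$, the first bound gives $\mu_{j,d}\kappa_d\le C10^{-d}\delta^d\le C10^{-d}\delta^4/h$.
- For $d>h$, the first bound gives $\mu_{j,d}\kappa_d\le C10^{-d}$.

Summing over $d\ge i$ proves the lemma. ∎

### B. One observation

Let $\mathcal L_v(X)=\exp(\langle\Theta_v,X\rangle-\|\Theta_v\|_F^2/2)$, and write $\mathbb E_0$ for expectation when $X\sim P_0$. Then $\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=K_0$. For an admissible $\nu$, put
$$M=M(\nu),\qquad F(X)=\mathbb E_\nu[vv^\top\mathcal L_v(X)],\qquad z(X)=\operatorname{tr}F(X)/n .$$
When $v\sim\nu$, the matrix $X=\Theta_v+G$ has density $z$ with respect to $P_0$, and its posterior $\nu_X$ has $M(\nu_X)=F/z$. Write $F_\gamma,z_\gamma,\gamma_X$ for these objects when $\nu=\gamma$. Set $p=40\log n$.

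**Lemma 4.3.** (a) $(\mathbb E_0\|F-M\|^p)^{1/p}\le Cs\sqrt p$. (b) $\mathbb E_0\|F-F_\gamma\|_F^2\le Ch$.

*Proof.* (a) Let $F_j$ be the component of $F$ in the $j$-th Wiener chaos, so that $F_0=M$. Define
$$\mathcal A_j(G_1,\dots,G_j)=\mathbb E_\nu\Big[vv^\top\prod_{i\le j}\langle\Theta_v,G_i\rangle\Big].$$
With $X=(G_1+\dots+G_j)/\sqrt j$, the generating function of the Hermite polynomials gives
$$F_j(X)=\frac{j^{j/2}}{j!}\,\mathbb E[\mathcal A_j(G_1,\dots,G_j)\mid X].$$

A flattening of $\mathcal A_j$ has the form $\mathbb E_\nu[(v\otimes\Theta_v^{\otimes i})(v\otimes\Theta_v^{\otimes(j-i)})^\top]$. By Cauchy–Schwarz, its norm is at most $\sqrt{w_iw_{j-i}}$, where $w_i$ is the norm on $L^2(\nu)$ of the Gram kernel $\langle v,v'\rangle(s^2\omega^2)^i$. In the positive semidefinite order, this kernel is at most $i!(s/s_0)^{2i}\sqrt n\,\omega e^{s_0^2\omega^2}$. So (2) and Lemma 4.2 give
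$$w_i\le i!(s/s_0)^{2i}\,C\sqrt n\,\delta/h=C\,i!(s/s_0)^{2i}.$$

Each flattening has rank at most $n^{2j+1}$, so its $S_p$ norm is at most $e^j$ times its operator norm. Jensen's inequality and Claim 2.2 yield, for $j\ge1$,
$$(\mathbb E_0\|F_j\|^p)^{1/p}\le\frac{j^{j/2}}{\sqrt{j!}}(Cs\sqrt p)^j\le(Cs\sqrt p)^j.$$
Since $s\sqrt p\to0$, summing over $j\ge1$ proves (a).

(b) The left side equals
$$n\iint K_2\,d(\nu-\gamma)\,d(\nu-\gamma)=n\sum_{d\ge2}\mu_{2,d}\|\Pi_d\nu\|^2\le Cn\delta^2/h=Ch.\qquad∎$$

For the uniform prior, we need a more explicit description of the posterior. For a matrix $A$, let $\gamma^A\propto e^{v^\top Av}\gamma$. Thus $\gamma_X=\gamma^{sX/\sqrt n}$.

**Lemma 4.4.** The matrix $M(\gamma^A)$ has the same eigenvectors as the symmetric part of $A$, with eigenvalues in the same order. If $\|A\|,\|A'\|\le1/16$, then
$$\|M(\gamma^A)-I\|\le80\|A\|,\qquad\|M(\gamma^A)-M(\gamma^{A'})\|_F\le16\|A-A'\|_F.$$

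*Proof.* For the first claim we may take $A$ diagonal. Then $M(\gamma^A)$ is diagonal by sign symmetry. Integrating $(v_i\partial_j-v_j\partial_i)(v_iv_je^{v^\top Av})$ over the sphere gives
$$\mathbb Ev_i^2-\mathbb Ev_j^2=2(A_{ii}-A_{jj})\,\mathbb Ev_i^2v_j^2,\tag{3}$$
which proves the ordering.

The sphere has Ricci curvature $1-2/n$, and the Hessian of $v^\top Av$ on it has norm at most $4\|A\|$. So for $\|A\|\le1/16$, we have $\operatorname{Var}f\le2\mathbb E\|\nabla f\|^2$ under $\gamma^A$. Linear $f$ give $M(\gamma^A)\preceq2I$. Quadratic $f$ then give $\operatorname{Var}(v^\top Hv)\le16\|H\|_F^2$.

The derivative of $A\mapsto M(\gamma^A)$ is the covariance operator of $vv^\top$, so the Lipschitz bound follows. We also get $\mathbb Ev_i^4\le20$. Together with (3) and $\operatorname{tr}M(\gamma^A)=n$, this gives the operator norm bound. ∎

### C. One message

**Lemma 4.5.** Let $v\sim\nu$ with $\nu$ admissible. Let $W$ be obtained from $X=\Theta_v+G$ through an isotropic channel of capacity at most $n\delta^2h$, and let $\nu_W$ be the posterior. There are a number $r_0=Cs\sqrt{\log n}$ and an event $\mathcal G$ determined by $W$, with $\Pr(\mathcal G^c)\le2n^{-20}$, such that:

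(a) $\|M(\nu_W)-M\|\le8r_0$ on $\mathcal G$;

(b) $\mathbb E[(M(\nu_W)-M)^2\mathbb 1_{\mathcal G}]\preceq C\delta^2I$;

(c) $I(v;W)\le Cs\delta h$.

*Proof.* (a) Let $F_W=\mathbb E_0[F\mid W]$ and $z_W=\operatorname{tr}F_W/n$. Then $M(\nu_W)=F_W/z_W$, and $z_W$ is the density of the law of $W$ relative to its law when $X\sim P_0$.

Let $r_0$ be $e$ times the bound in Lemma 4.3(a), and let $\mathcal G=\{\|F_W-M\|\le r_0\}$. By the inequalities of Jensen and Markov, $P_0(\mathcal G^c)\le e^{-p}$. Since $|z_W-1|\le\|F_W-M\|$, we have $\mathbb E_0z_W^2\le4$. Cauchy–Schwarz gives $\Pr(\mathcal G^c)\le2e^{-p/2}$. On $\mathcal G$ we have $z_W\ge1/2$ and $\|F_W-z_WM\|\le4r_0$, which proves (a).

(b) Fix a unit vector $x$. Let $\sigma$ be the vector-valued measure $(vv^\top-M)x\,\nu(dv)$. Since $z_W\ge1/2$ on $\mathcal G$,
$$\mathbb E\big[\|(M(\nu_W)-M)x\|^2\mathbb 1_{\mathcal G}\big]\le2\,\mathbb E_0\Big\|\mathbb E_0\Big[\int\mathcal L_v\,d\sigma\ \Big|\ W\Big]\Big\|^2.\tag{4}$$

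Decompose $\sigma$ into harmonics. Its degree-zero part vanishes by the definition of $M$. Its odd parts contribute nothing, because $\mathcal L_v$ is even in $v$. Its degree-two part also contributes nothing, because the channel is isotropic. Indeed, for $f\in\mathcal H_2$ and any bounded $\psi$,
$$\mathbb E_0\Big[\psi(W)\int f\mathcal L_v\,d\gamma\Big]=\mathbb E_{v\sim\gamma}[f(v)\psi(W)]=0 .$$

By Jensen's inequality, (4) is therefore at most $2\sum_{d\ge4}\mu_{0,d}\|\Pi_d\sigma\|^2$. Let $K^{\ge4}$ be the part of $K_0$ in degrees at least four. Separating the two terms of $\sigma$, we can bound this by
$$4\iint\langle x,v\rangle\langle x,v'\rangle\,\langle v,v'\rangle K^{\ge4}\,d\nu\,d\nu+4\|Mx\|^2\sum_{d\ge4}\mu_{0,d}\kappa_d .$$

Multiplication by $\langle v,v'\rangle$ shifts harmonic degrees by one, so $\langle v,v'\rangle K^{\ge4}$ contains only degrees at least three. By the Schur product theorem, it is also at most $\langle v,v'\rangle K_0=\sqrt nK_1$. Its eigenvalues are thus at most $\sqrt n\,\mu_{1,d}\mathbb 1_{d\ge3}$. By (2) and Lemma 4.2, the total is at most $C(\sqrt n\,\delta^3+\delta^4)/h\le C\delta^2$.

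(c) Let $P_W$ be the conditional law of $X$ given $W$. Then
$$\mathbb E\,\mathrm{KL}(P_W\|P_0)\le I(X;W)+\log\mathbb E_0z^2\le2n\delta^2h .$$
Apply Talagrand's inequality conditionally on $W$. It gives a matrix $X'\sim P_0$, independent of $W$, with $\mathbb E\|X-X'\|_F^2\le4n\delta^2h$.

We have $\nu_W=\mathbb E[\nu_X\mid W]$, while $\bar\nu=\mathbb E[\nu_{X'}\mid W]$ does not depend on $W$. Hence, by joint convexity,
$$I(v;W)\le\mathbb E\,\mathrm{KL}(\nu_W\|\bar\nu)\le\mathbb E\,\mathrm{KL}(\nu_X\|\nu_{X'}).$$
Since $\nu_X\propto e^{\langle\Theta_v,X\rangle}\nu$, adding the reverse divergence gives
$$I(v;W)\le\frac s{\sqrt n}\,\mathbb E\langle X-X',\,M(\nu_X)-M(\nu_{X'})\rangle.\tag{5}$$

Call $X$ *typical* if $\|X\|\le4\sqrt n$, $\|F-M\|\le r_0$ and $\|F_\gamma-I\|\le r_0$. As in (a), both $X$ and $X'$ are typical except with probability $Cn^{-20}$. For typical $X$ we have $z,z_\gamma\in[1/2,3/2]$ and $\|F_\gamma\|_F\le2\sqrt n$. Also $|z-z_\gamma|\le\|F-F_\gamma\|_F/\sqrt n$. Therefore
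$$\|M(\nu_X)-M(\gamma_X)\|_F\le C\|F-F_\gamma\|_F .$$

Apply this to $X$ and to $X'$. Then use Lemma 4.3(b), noting that $z\le3/2$, and Lemma 4.4. The atypical event is negligible, because $\|M(\cdot)\|_F\le n$. We obtain
$$\mathbb E\|M(\nu_X)-M(\nu_{X'})\|_F^2\le Ch+\frac{Cs^2}n\,\mathbb E\|X-X'\|_F^2\le Ch .$$
Cauchy–Schwarz in (5) proves (c). ∎

### D. Iterating

We give the observer some extra information, and stop observing if the posterior becomes irregular. Start with $\nu_0=\gamma$. At step $t$, reveal $W_t$, and let $\nu_t'$ be the resulting posterior. Define
$$E_t=\{d\nu_t'/d\gamma>e^h/2\},\qquad\eta_t=\nu_t'(E_t).$$
Then reveal whether $v\in E_t$, and let $\nu_t$ be the new posterior. Stop if $v\in E_t$, if $\eta_1+\dots+\eta_t>1/8$, or if $\|M(\nu_t)\|>3$.

If we have not stopped, $\nu_t$ is admissible. The next noise matrix is independent of $v$ and of everything revealed, so Lemma 4.5 applies at every step. We show that stopping has probability $o(1)$.

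By the chain rule and Lemma 4.5(c), the total information revealed about $v$ is at most $N(Cs\delta h+\log2)=o(h)$. This equals the expected divergence of the last posterior from $\gamma$. If we stop with $v\in E_t$, that divergence is at least $h-1$. So this way of stopping has probability $o(1)$. The same probability equals $\mathbb E\sum_t\eta_t$, with the sum taken over the steps performed. Hence $\sum_t\eta_t\le1/8$ with probability $1-o(1)$.

Next, consider the martingale with increments $M(\nu_t')-M(\nu_{t-1})$. With probability $1-o(1)$, all the events $\mathcal G$ of Lemma 4.5 occur. Restricting an increment to $\mathcal G$ changes its conditional mean by at most $2n^{-19}$. Apply Claim 2.3 to the restricted and recentered increments, with $b=16r_0$ and $\sigma^2=CN\delta^2\le Cn^{-\varepsilon}$. Choose the constant in $s$ so that $r_0\le1/(50\log n)$. Then, with probability $1-o(1)$,
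$$\sum_{i\le t}\big(M(\nu_i')-M(\nu_{i-1})\big)\preceq0.6\,I\qquad\text{for all }t.$$

On these events $\|M(\nu_t')\|\le4$, so
$$M(\nu_t)\preceq M(\nu_t')/(1-\eta_t)\preceq M(\nu_t')+8\eta_tI.$$
Summing gives $M(\nu_t)\preceq2.6\,I$, and the third stopping rule is not triggered either.

If we never stop, then $\langle u,v\rangle^2$ has conditional mean $u^\top M(\nu_N)u\le3$. Markov's inequality completes the proof of Lemma 3.1. ∎

## V. PROOF OF THEOREM 3.2

Assume that $n$ is even. For odd $n$, run the argument in the first $n-1$ coordinates and let the nodes append an independent $\mathcal N(0,1)$ coordinate. Draw $v\sim\gamma$, and set
$$u^*=v/\sqrt n,\qquad\rho=\frac\tau{100R},\qquad s_1=\frac{\rho s}{3200},\qquad\Theta=\frac{s_1}3\,\frac{vv^\top}{\sqrt n}.$$
The constant in the theorem is chosen so that $\lambda\le s_1/9$.

### A. From samples to a Gaussian matrix

We first show that a node holding $X_\ell=\Theta+G_\ell$ can generate its own samples. Let $\theta\in(0,\Delta]$ solve $\theta+\theta^2/2=\Delta$. If $Z_1,Z_2$ are independent $n\times\tilde q$ standard Gaussian matrices, then
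$$(Z_1+\theta u^*u^{*\top}Z_1+Z_2)/\sqrt2$$
has i.i.d. $\mathcal N(0,I+\Delta u^*u^{*\top})$ columns.

Let $t=3\theta/(s_1\sqrt n)$. The node draws $Z_1$ and computes $tX_\ell Z_1=\theta u^*u^{*\top}Z_1+tG_\ell Z_1$. Given $Z_1$, the rows of $tG_\ell Z_1$ are i.i.d. $\mathcal N(0,t^2Z_1^\top Z_1)$. Except with probability $e^{-n/2}$, we have $\|Z_1\|\le3\sqrt{\tilde q}$, and so $t\|Z_1\|\le9\lambda/s_1\le1$. The node can then add independent noise to bring the row covariance up to $I$.

At a cost of $o(1)$ in total variation, we may therefore assume that each good node's input is $X_\ell$.

### B. A poisoning that restores isotropy

**Lemma 5.1.** There is an isotropic channel with input $X=\Theta_v+G$ that works as follows. With probability $1-\rho$ it produces a *clean* matrix, distributed as $3\Theta+G'$ given $v$. With probability $\rho$ it produces a *poisoned* matrix. In both cases it outputs the matrix if its norm is at most $4\sqrt n$, and a symbol $\perp$ otherwise.

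*Proof.* The clean matrix is $(s_1/s)X$ plus independent Gaussian noise. Let $\bar P$ be its law when $v\sim\gamma$. Define
$$A(x)=\big(M(\gamma^{s_1x/\sqrt n})-I\big)\,\mathbb 1\{\|x\|\le4\sqrt n\}.$$
This matrix is traceless, and $\|A(x)\|\le320s_1$ by Lemma 4.4.

A *balanced reflection* is a symmetric orthogonal matrix with trace zero. Let $J$ be the balanced reflection that equals $+1$ on the top $n/2$ eigenvectors of $X+X^\top$. By rotation invariance, $J$ is uniformly distributed, and $\mathbb E[vv^\top\mid J]=I+\beta J$ for some constant $\beta$.

We claim that $\beta\ge s/10$. By Lemma 4.4, $J$ maximizes $\langle H,M(\gamma_X)\rangle$ over traceless symmetric $H$ with $\|H\|\le1$. Let $\bar X$ be the traceless symmetric part of $X$, and take $H=\bar X\,\mathbb 1\{\|X\|\le4\sqrt n\}/(8\sqrt n)$. Since $\mathbb E\langle\bar X,vv^\top\rangle=s(n^2-n)/\sqrt n$,
$$\beta n=\mathbb E\langle J,vv^\top\rangle\ge\mathbb E\langle H,vv^\top\rangle\ge s(n-1)/8-e^{-cn}\ge sn/10 .$$

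It follows that $-(1-\rho)A(x)/(\rho\beta)$ is symmetric, traceless and of norm at most one. Such a matrix is an average of balanced reflections, because the vertices of $\{y\in[-1,1]^n:\sum_iy_i=0\}$ are the balanced sign vectors. We can therefore construct $X''\sim\bar P$ and a balanced reflection $J''$ with
$$\mathbb E[J''\mid X'']=-\frac{1-\rho}{\rho\beta}A(X'').$$
Conjugating both by an independent uniform rotation preserves these properties and makes $J''$ uniform. The poisoned matrix is drawn from the conditional law of $X''$ given $J''=J$.

When $v\sim\gamma$, both the clean and the poisoned matrix have law $\bar P$. So, for an output $x\ne\perp$,
$$\mathbb E[vv^\top\mid x]=(1-\rho)\big(I+A(x)\big)+\rho\Big(I-\frac{1-\rho}\rho A(x)\Big)=I .$$
The same holds for the output $\perp$, because $\mathbb E[vv^\top]=I$. ∎

### C. Replacing reused data by fresh data

We define a *virtual node*, which receives a new output of the channel of Lemma 5.1 in every round. Fix the public coins. The construction will use only those already revealed.

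Fix a node and the messages sent so far. Let $a(x)$ be the probability that a good node with input $x$ would have sent this node's past messages, in response to the messages of the others. Let $a(x,b)$ be the probability that it would have sent those messages and would next send $b$. Thus $\sum_ba(x,b)=a(x)\le1$. Define
$$\bar a(S)=\mathbb E\,a\big(S/4+\sqrt{3/4}\,G\big).$$

The virtual node keeps a matrix $U$, whose entries are initially i.i.d. $\mathcal N(0,2)$. In each round it does the following.

1. It lets $V$ be one third of the channel output, draws $Z$ with i.i.d. $\mathcal N(0,2/9)$ entries, and sets $S=U+4V+Z$.
2. It draws $(\hat X,b)$ from the law $a(x,b)\,\mathcal N(S/4,\tfrac34I)(dx)/\bar a(S)$.
3. It sends $b$ and updates $U\leftarrow\hat X-V+2Z$.

The node *halts* if the channel outputs $\perp$ or if $\bar a(S)<2^{-RB}/n$. From then on it sends a fixed message. The *record* of a round is $W=(b,U)$, with the updated $U$, or $W=\perp$ if the node has halted. The other nodes react only to $b$.

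**Lemma 5.2.** Given the initial states and the earlier records, the channel from $\Theta_v+G$ to $W$ is isotropic and has capacity at most $n^{3/2-3\varepsilon}$.

*Proof.* Further processing preserves isotropy. For the capacity, consider a reference experiment in which $b$ is uniform and $\hat X\sim\mathcal N(S/4,\frac34I)$. In it, the updated state is
$$U/4+9Z/4+\sqrt{3/4}\,G,$$
which does not involve $V$.

For any input, the law of $W$ away from $\perp$ is at most $2^B\cdot2^{RB}n$ times this reference law. Mix the reference law equally with a point mass at $\perp$. The capacity is then at most $\log(2^{(R+1)B+1}n)\le n^{3/2-3\varepsilon}$. ∎

**Lemma 5.3.** Fix $v$, and fix which rounds of which nodes are poisoned. Replace every virtual node that has no poisoned round by a good node with input $\Theta+G_\ell$. This changes the joint law of the messages by $o(1)$ in total variation.

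*Proof.* First suppose that the unpoisoned nodes never halt: they use the clean matrix whatever its norm, and skip the test on $\bar a$. Given the messages, the nodes' states are independent, since the nodes interact only through messages.

We claim that, given the messages so far, an unpoisoned node's state is distributed as
$$U=\tilde X-\Theta+G,\qquad\text{where }\tilde X\text{ has density}\propto a(x)e^{-\|x-\Theta\|_F^2/2}.\tag{6}$$
Here $\tilde X$ has the conditional law of a good node's input. The claim holds initially.

In a clean round, $V=\Theta+G'/3$. The two noise matrices $4G'/3+Z$ and $-G'/3+2Z$ have entrywise variances $2$ and $1$, and covariance $-4/9+4/9=0$. So they are independent. By (6), $S-\tilde X-3\Theta$ is Gaussian with variance $3$ and independent of $\tilde X$. The joint density of $(\tilde X,S)$ is proportional to
$$a(x)\exp\Big(-\tfrac12\|x-\Theta\|_F^2-\tfrac16\|S-x-3\Theta\|_F^2\Big).$$

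The terms in $\langle x,\Theta\rangle$ cancel. Given $S$, the law of $\tilde X$ is therefore $a(x)\mathcal N(S/4,\frac34I)(dx)/\bar a(S)$, which is the law used in step 2. So $(\hat X,b)$ is distributed as a good node's input and next message. The updated state is $\hat X-\Theta+(-G'/3+2Z)$, and the last term is independent of $(\hat X,b)$. This restores (6). Hence, without halting, the two laws of the messages agree exactly.

It remains to bound the probability of halting in this process. A clean matrix has norm above $4\sqrt n$ with probability at most $e^{-n/2}$. The joint law of the past messages $\mathfrak m$ and of $S$ is
$$w(\mathfrak m)\,\bar a_{\mathfrak m}(S)\,\mathcal N(4\Theta,4I)(dS),$$
where $w(\mathfrak m)$ is the product of the conditional probabilities of the other nodes' messages. For each fixed list of this node's messages, $w$ sums to one. So $\sum_{\mathfrak m}w(\mathfrak m)\le2^{RB}$, and $\Pr(\bar a(S)<2^{-RB}/n)\le1/n$. A union bound over the $LR$ messages completes the proof. ∎

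### D. The attack

Before the protocol starts, the attacker marks each (node, round) pair as poisoned, independently with probability $\rho$. It takes over the nodes that have a poisoned round. Their expected number is at most $\tau L/100$. With probability at most $0.01$ there are more than $\tau L$ of them, and in that case it does not attack.

Each Byzantine node acts as a virtual node, generating its own clean and poisoned matrices from $v$. This uses no data of the good nodes.

By Lemma 5.3, the messages are within $0.01+o(1)$ in total variation of those of a system in which every node is virtual. In that system, condition on the public coins and the initial states, which are independent of $v$. Order the $LR$ records by round and then by node. By Lemma 5.2, they satisfy the hypotheses of Lemma 3.1. The output is a function of the records, so
$$\Pr\big(\langle u_{out},u^*\rangle^2>100/n\big)\le0.03+0.01+o(1)\le0.1 .$$
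By averaging, the same bound holds for some fixed $u^*$ and some fixed choice of the poisoned pairs. ∎

## VI. PROOF OF THEOREM 3.3

**Cost.** Each Span step multiplies the number of columns of $Q$ by at most $L$. So this number never exceeds
$$L^{T_0}\le L\,n^{(1/2+2\varepsilon)/(1-\varepsilon)}\le n^{1/2+4\varepsilon}.$$
Each entry takes $O(\log n)$ bits, so $B\le n^{3/2+5\varepsilon}$. Since $T_0=o(\log n)$, the number of rounds is $T_0+1+2\lceil\log_2n\rceil\le R_0$.

**Setup.** Write $\alpha(x)=\langle x,u^*\rangle^2$. Every candidate lies in the span of the current $Q$. Because the attack is causal, $Q$ and the candidates are independent of the good nodes' next batches.

With probability $1-o(1)$, every good batch has $\sqrt m\|\Phi_\ell-I\|\le Cn$, so clipping has no effect. Rounding changes $Y_\ell Q^\top x$ by at most $1/n$ for a unit vector $x$, and the error terms below absorb this. The concentration bounds below each fail with probability at most $n^{-2}$ per round. The initial vector has $\alpha\ge10^{-4}/n$ with probability at least $0.99$. We work on the intersection of all these events.

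**Span.** Let $x$ be the candidate for $\mathcal S=\mathcal J_{good}$, and suppose that $\alpha(x)\ge10^{-4}/n$. The good nodes use at least $0.6Lm\ge n$ samples in this round. Bernstein's inequality, with a net argument for the norm, gives
$$\frac1{|\mathcal J_{good}|}\sum_{\ell\in\mathcal J_{good}}Y_\ell Q^\top x=\Delta\sqrt m\,\langle x,u^*\rangle u^*+\xi,$$
$$|\langle\xi,u^*\rangle|\le C\sqrt{\log n/L},\qquad\|\xi\|\le C\sqrt{n/L}.$$

We have $\Delta^2m\ge c\lambda^2n/\log n$ and $\lambda^2L\ge L^{1-\varepsilon}\log^2n$. So $|\langle\xi,u^*\rangle|$ is at most half of the signal term. The updated candidate $x^+$ therefore satisfies
$$\alpha(x^+)\ge\frac{\Gamma\alpha(x)}{1+\Gamma\alpha(x)}\ge\tfrac12\min(\Gamma\alpha(x),1),\qquad\Gamma:=\frac{c\lambda^2L}{\log n}.\tag{7}$$
For large $n$, $2L^{1-\varepsilon}\le\Gamma\le L$.

**Select.** There are at most $2^L$ candidates, and $m\ge2L$. Bernstein's inequality and a union bound give
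$$\big|x_{\mathcal S}^\top Y_\ell Q^\top x_{\mathcal S}-\Delta\sqrt m\,\alpha(x_{\mathcal S})\big|\le C\sqrt L$$
for all candidates and all good nodes. The good nodes are a majority, so the median obeys the same bound. Since $\sqrt L/(\Delta\sqrt m)\le CL/\sqrt n$, the selected vector satisfies
$$\alpha(x)\ge\alpha(x_{\mathcal J_{good}})-\zeta,\qquad\zeta:=CL/\sqrt n.\tag{8}$$

**Combining the steps.** In stage $0$, applying (7) a total of $T_0$ times gives $\alpha(x_{\mathcal J_{good}})\ge10^{-4}n^{-1/2+2\varepsilon}\ge2\zeta$. By (8), the stage ends with $\alpha\ge\zeta$.

By (7) and (8), each later stage replaces $\alpha$ by at least $\frac12\min(\Gamma\alpha,1)-\zeta\ge\min(2\alpha,1/4)$. Since $\zeta\ge n^{-1/2}$, we have $\alpha\ge1/4$ before the last stage. Finally $\zeta\le1/L\le1/\Gamma$, so the last stage gives
$$SD(u_{out},u^*)^2\le\frac4\Gamma+\zeta\le\frac5\Gamma\le\frac{Cn\log n}{\Delta^2q}.\qquad∎$$

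**Remark 6.1.** Without attacks, the center can keep only the candidate for $\mathcal S=[L]$ and query that one vector. By (7), this shifted power method attains the same error bound in $R_0$ rounds, with messages of $O(n\log n)$ bits.

## VII. CONCLUSIONS AND OPEN QUESTIONS

In the small-gap spiked model with $n^{o(1)}$ nodes and polylogarithmically many rounds, the per-node sample requirement of Subspace Median marks a real threshold. Above it, one vector per node is enough. A polylogarithmic factor below it, resilience requires $n^{3/2-o(1)}$ bits per node. With sufficiently many nodes and causal attacks, $n^{3/2+o(1)}$ bits suffice.

Three questions remain open.

1. *Omniscient attacks.* The lower bound applies to them, but the analysis of the Select step does not, since an attacker that reads the test batch can fit its noise. We do not know the exponent in that model.
2. *Constant gap and many rounds.* Theorem 3.2 needs $\Delta\le\lambda\le c\tau/(R\log^{3/2}n)$. We do not know whether the same bound holds for constant $\Delta$, or with no limit on the number of rounds.
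3. *Computation.* Span-and-Select examines every subset of the nodes. We do not know whether the exponent $3/2$ can be attained in polynomial time.
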